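# Dealing with Large Alphabets: A Conditionally Optimal Rate for Learning Parsimonious Context Trees from Balanced Sources of Fixed Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious context trees (PCTs) can need far fewer parameters than context trees, but the known exact learning algorithms take time exponential in the alphabet size $\sigma$. We ask how much of the statistical advantage survives in polynomial time. We consider $n$ independent words of fixed length $d+1$ from a *balanced* source, one whose conditional probabilities are within a constant factor of uniform. We give a polynomial-time algorithm that returns one PCT per position. Its size-penalized Kullback–Leibler error is within a constant factor of that of any such model, plus an explicit estimation term. If the source has $O(\sigma^\gamma)$ leaves per tree, the error is $\tilde O(\sigma^{e(\gamma)}/n)$, where

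$$e(\gamma)=\max\Big\{\gamma+1,\ \frac{d+1+\gamma+\operatorname{dist}(\gamma,\mathbb Z)}{2}\Big\}.$$

The leaf distributions need not be separated or random. We show that this exponent is optimal in polynomial time for every $\gamma\in[0,d]$, assuming that planted noisy XOR with one sparse factor is hard. For integer $\gamma$, the usual noisy XOR conjecture suffices.

## 1. Introduction

A table for the distribution of a symbol given its $d$ predecessors has $\sigma^{d+1}$ entries. Context trees (CTs) shrink the table by truncating contexts (Rissanen, 1983). Parsimonious context trees also group symbols, with a separate grouping at each node (Bourguignon & Robelin, 2004). A PCT with $s$ leaves has only about $s\sigma$ parameters. However, the dynamic programming (DP) algorithm that finds it considers $2^\sigma-1$ labels at every node.

Eggeling et al. (2015) asked how far CTs can be generalized while learning stays feasible. They noted that large alphabets are both where PCTs promise most and where DP fails. Their $k$-GCTs and $k^+$-GCTs save time by allowing further splits only below labels with at most $k$ symbols or, in the second case, below the whole alphabet. This restriction can be costly. A PCT that halves the alphabet at each level has $2^d$ leaves, whereas a $k^+$-GCT refining it has at least $(\sigma/k)^{d-1}$. Later work added pruning rules to the exact search (Eggeling & Koivisto, 2016; Eggeling et al., 2019) or replaced it by agglomerative clustering (Ghani et al., 2024). To our knowledge, none of it determines what accuracy is attainable in polynomial time.

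In this work, we answer the question quantitatively for balanced sources of fixed length. We use inhomogeneous parsimonious Markov models, the models in the prediction experiments of Eggeling et al. (2015). We show that $O(\sigma\log^2\sigma)$ labels per node, chosen from the data, suffice for the rate $\tilde O(\sigma^{e(\gamma)}/n)$. Under a hardness hypothesis for noisy XOR, no polynomial-time algorithm has a smaller exponent, whether or not it outputs trees.

For $s=\sigma^\gamma\le\sigma^{d-1}$ leaves, the quantity $\sigma^{e(\gamma)}$ equals $\sqrt{s\,\sigma^{d+1}}$ up to a factor of $\sigma^{1/4}$. On a logarithmic scale, efficient learning thus gets about halfway from the full table to the PCT. Table 1 gives an example.

*Table 1. Exponent of $\sigma$ in the required sample size, for $d=5$ and balanced sources with $O(\sigma^\gamma)$ leaves per tree.*

| $\gamma$ | 0 | 0.5 | 1 | 2 | 3 | 4 |
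|---|---|---|---|---|---|---|
| Full table | 6 | 6 | 6 | 6 | 6 | 6 |
| Polynomial time (this work) | 3 | 3.5 | 3.5 | 4 | 4.5 | 5 |
| Exhaustive search | 1 | 1.5 | 2 | 3 | 4 | 5 |

The closest theoretical results concern tensors. Tensor block models use one partition per variable, shared by all contexts. They admit approximation by clustering each mode (Jegelka et al., 2009), and their statistical and computational limits have been studied by Wang & Zeng (2019) and Han et al. (2022). The square-root barrier for bounded rank is known from tensor completion (Barak & Moitra, 2016; Montanari & Sun, 2018). Bounds based on unfolding grow linearly with the rank, which for a PCT can be of order $s$. We use the tree structure to reduce this dependence to about $\sqrt s$.

Several ingredients are borrowed. We correct the diagonal of a Gram matrix in the spirit of Florescu & Perkins (2016), and we use spectral projection for clustering as in Kumar & Kannan (2010). The cost of a single node matches a threshold known from high-dimensional clustering (Even et al., 2024).

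Section 2 defines the models and Section 3 describes the algorithm. Section 4 proves its guarantee. Section 5 gives the matching conditional lower bound, and shows that tree size is NP-hard to approximate on arbitrary data. Section 7 of Eggeling et al. (2015) leaves the choice of tree class to each application; we return to this in Section 6.

## 2. Parsimonious Markov Models

Let $\Sigma$ be an alphabet of $\sigma\ge2$ symbols. A PCT of depth $h$ is a rooted tree with all leaves at level $h$, in which the labels of the children of each inner node partition $\Sigma$. Level $\ell$ reads the $\ell$th predecessor of the response symbol. A *context* is the sequence of labels on a path from the root. We write $|T|$ for the number of leaves of $T$.

An inhomogeneous *parsimonious Markov model* (PMM) is a distribution $Q$ on words $w_0\cdots w_d$ with PCTs $T_0,\dots,T_d$ of depths $0,\dots,d$. The conditional distribution of $w_i$ depends only on the leaf of $T_i$ matched by its predecessors. We put $|Q|=\sum_i|T_i|$.

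The data are $n$ independent words from a distribution $P$, which need not be a small PMM. Define

$$f_i(w_0,\dots,w_i)=\sigma P(w_i\mid w_0,\dots,w_{i-1}),\qquad \pi_i=f_0\cdots f_{i-1}.$$

We call $P$ *$B$-balanced* if every $f_i$ takes values in $[1/B,B]$. Throughout, $d$ and $B$ are fixed, and constants in $O(\cdot)$ may depend on them. The notations $\tilde O$ and $\lesssim$ also hide powers of $\log(\sigma n)$.

For a function $g$ on a finite set, $\|g\|^2$ denotes the *mean* of $g^2$, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. We write $\|\cdot\|_{\rm op}$ for the usual operator norm, treating vectors as one-column matrices.

Let $\mathcal K$ be the convex set of functions $\Sigma\to[1/B,B]$ with mean one. A *fitted PCT* of depth $h$ is a pair $(T,g)$, where $g$ is a function on $\Sigma^h\times\Sigma$ such that $g(x,\cdot)$ lies in $\mathcal K$ and depends only on the leaf matched by $x$.

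The estimation cost of a tree will be

$$N(T)=\sigma|T|+\sum_{v\text{ inner}}\min\{\deg v,\sqrt\sigma\}\;\sigma^{(h(v)+1)/2}. \tag{1}$$

Here $\deg v$ is the number of children of $v$, and $h(v)$ is its distance to the leaves. We put $N(Q)=\sum_iN(T_i)$. Exhaustive search by description length pays only the first term, up to logarithms (Barron & Cover, 1991).

## 3. Dynamic Programming with Few Labels

The basic DP algorithm is expensive for two reasons: it explores every label, and it partitions the alphabet exactly. We address them in Sections 3.1 and 3.2, and handle dependence among the predecessors in Section 3.3.

The core routine fits a PCT of depth $D\le d$ to an unknown function $F:\Sigma^D\times\Sigma\to[0,B^{2d+1}]$. It observes $F$ through independent *batches*. A batch is an array of independent Poisson counts with means $n'F/\sigma^{D+1}$, where $n'=\Theta(n)$. Each inner level has one *label batch* and one *test batch*, and one further batch serves the leaves.

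The routine is recursive. Consider a context $C$ at level $D-h$ that matches a fraction $p$ of all prefixes, and put $\nu=n'p$. Let $F^C$ be the function on $\Sigma^h\times\Sigma$ obtained by averaging $F$ over these prefixes. Summing a batch over them gives independent Poisson counts with means $\nu F^C/\sigma^{h+1}$. The call at $C$ returns a fitted PCT $(\hat T_C,\hat g_C)$ of depth $h$ that approximates $F^C$.

If $h=0$, it multiplies the counts by $\sigma/\nu$ and returns their projection onto $\mathcal K$.

### 3.1. Candidate Labels

Let $h\ge1$, $M=\sigma^h$, and $\mu=\nu/(\sigma M)$. View $F^C$ as a $\sigma\times M$ matrix whose rows $F_a$ are indexed by the next symbol. For $A\subseteq\Sigma$, let $F_A$ be the average of the rows in $A$. We use the same notation for averages of other vectors.

The label batch gives a count matrix $X$ with mean $\mu F^C$. We estimate the Gram matrix $G_{ab}=\langle F_a,F_b\rangle$ by

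$$\hat G=\frac{XX^\top-\operatorname{diag}(X\mathbf 1)}{\mu^2M}.$$

For each power of two $r$ with $2\le r<4\sigma$, obtain $H_r$ from $\hat G$ by keeping the positive eigenvalues among its $r$ largest and setting all other eigenvalues to zero.

Each matrix $H\in\{\hat G,H_2,H_4,\dots\}$ defines a dissimilarity

$$D_H(a,b)=H_{aa}+H_{bb}-2H_{ab}.$$

For each such $H$, each $a\in\Sigma$, and each power of two $i\le\sigma$, the $i$ symbols with the smallest values of $D_H(a,\cdot)$ form a *candidate label*. There are $O(\sigma\log^2\sigma)$ candidates.

We extend $C$ by each candidate $A$ and recurse. This gives a fitted PCT $(\hat T_A,\hat g_A)$ that approximates $F_A$.

### 3.2. Alphabet Partitioning by Facility Location

The candidates overlap, so we use them only to propose subtrees. The final labels are formed afterwards.

Let $X'$ be the count matrix of the test batch. For each symbol $a$, let $\tilde g_a$ be the function $\hat g_A$ that minimizes $\|X'_a/\mu-\hat g_A\|$. Given a penalty $\lambda\ge0$ per leaf, we then seek an assignment $a\mapsto A(a)$ that minimizes

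$$\frac p\sigma\sum_a\|\tilde g_a-\hat g_{A(a)}\|^2+\lambda\sum_{A\text{ used}}|\hat T_A|. \tag{2}$$

This is uncapacitated facility location with arbitrary opening costs and squared Euclidean connection costs. It has a polynomial-time constant-factor approximation (Jain & Vazirani, 2001; Fernandes et al., 2015), which we apply.

The returned tree has one child for each used candidate $A$. That child is labeled by the symbols assigned to $A$ and carries the fitted subtree $(\hat T_A,\hat g_A)$.

### 3.3. Dependent Predecessors

Split off $(d+1)^2$ groups of words, with independent Poisson sizes of mean $n/(2(d+1)^2)$. The data suffice except with probability at most $e^{-n/6}$.

We learn the positions in order. At position $i$, put $\hat\pi_i=\hat f_0\cdots\hat f_{i-1}$. Take $2i+1$ unused groups and keep each of their words with probability $B^{-d}/\hat\pi_i$. Given the earlier estimates, the counts of the retained prefixes $w_0\cdots w_i$ are batches for

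$$F=\frac{\pi_i}{\hat\pi_i}f_i,\qquad n'=\frac{B^{-d}\,n}{2(d+1)^2}. \tag{3}$$

The core routine returns $(\hat T_i,\hat f_i)$. Together these fitted trees define a PMM $\hat P$.

The algorithm visits $O((\sigma\log^2\sigma)^d)$ contexts and uses $n\sigma^{O(d)}$ arithmetic operations. Inverse-polynomial numerical errors can be absorbed in the bounds below, and we ignore them.

## 4. Theoretical Analysis

A node can compare its rows long before it can estimate them, because comparison needs only pairs of observations in the same column. This accounts for the square root in (1). Once similar rows are pooled, each subtree is a separate problem, so the costs of the nodes add.

**Theorem 1.** *Fix $d$ and $B$, and let $\lambda\ge0$. For every $B$-balanced source $P$, the following holds with probability $1-O(1/n)$. Simultaneously for all PMMs $Q$,*

$$\mathrm{KL}(P\|\hat P)+\lambda|\hat P|\ \le\ O\big(\mathrm{KL}(P\|Q)+\lambda|Q|\big)+\tilde O\big(N(Q)/n\big).$$

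**Corollary 2.** *Fix $d$, $B$, and $\gamma\in[0,d]$. Let $P$ be a $B$-balanced PMM with $O(\sigma^\gamma)$ leaves per tree. With $\lambda=0$, and with probability $1-O(1/n)$,*

$$\mathrm{KL}(P\|\hat P)=\tilde O\big(\sigma^{e(\gamma)}/n\big).$$

*If $\gamma$ is known, a suitable $\lambda$ gives the same bound together with $|\hat P|=O(\sigma^\gamma)$.*

*Proof.* Write $\gamma=j+\alpha$ with $j$ an integer and $0\le\alpha<1$. Level $\ell$ of a tree has at most $\sigma^\ell$ nodes, with $O(\sigma^\gamma)$ children in total. Its contribution to (1) therefore has exponent at most

$$\min\{\gamma,\ell+\tfrac12\}+\frac{d-\ell+1}{2}.$$

This is at most $(d+1+j)/2$ for $\ell<j$, and at most $(d+j)/2+\alpha$ for $\ell>j$. Both are bounded by its value at $\ell=j$, which is

$$\frac{d+1+j}{2}+\min\{\alpha,\tfrac12\}=\frac{d+1+\gamma+\operatorname{dist}(\gamma,\mathbb Z)}2 .$$

Hence $N(P)=O(\sigma^{e(\gamma)})$, and we apply Theorem 1 with $Q=P$. For the last claim, let $\lambda$ be the resulting error bound divided by $\sigma^\gamma$. ∎

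We prove Theorem 1 in three steps.

### 4.1. Accuracy of the Gram Matrix

Let $t=c\log(\sigma n)$, with $c$ a large constant depending on $d$. For a random matrix $Y$, put $[Y]_t=(\mathbb E\|Y\|_{\rm op}^t)^{1/t}$.

We use the matrix moment inequality of Chen et al. (2012, Theorem A.1), in the form obtained by symmetrization and dilation. Let $Y_i$ be independent centered matrices, and suppose that $t\ge2$ exceeds twice the logarithms of their number and of their total dimension. Then

$$\Big[\sum_iY_i\Big]_t=O\Big(\sqrt{tv}+t\max_i[Y_i]_t\Big), \tag{4}$$

where $v$ is the larger of $\|\sum_i\mathbb EY_iY_i^\top\|_{\rm op}$ and $\|\sum_i\mathbb EY_i^\top Y_i\|_{\rm op}$.

By Markov's inequality, $\|Y\|_{\rm op}\le e[Y]_t$ except with probability $e^{-t}$. A Poisson variable $X$ with mean $m$ satisfies $[X-m]_t=O(\sqrt{tm}+t)$.

**Lemma 3.** *Fix a context with $h\ge1$ and a set $U\subseteq\Sigma$ of size $u$. With probability at least $1-2e^{-t}$, the principal submatrices on $U$ satisfy*

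$$\tfrac12G_U-\delta_uI\ \preceq\ \hat G_U\ \preceq\ \tfrac32G_U+\delta_uI,\qquad 
\delta_u\lesssim\frac{\sigma\sqrt{uM}}{\nu}+\frac{\sigma^2M}{\nu^2}. \tag{5}$$

*Proof.* Restrict all matrices to the rows in $U$. Write $F$ for the restriction of $F^C$, and put $Z=X-\mu F$. For each column $w$, let $Y_w=Z_wZ_w^\top-\operatorname{diag}(X_w)$. Then

$$\mu^2M(\hat G_U-G_U)=\mu(ZF^\top+FZ^\top)+\sum_wY_w .$$

The $Y_w$ are independent and centered. For a Poisson variable with mean $m$, the quantity $(X-m)^2-X$ has variance $2m^2$. It follows that $\mathbb EY_w^2$ is diagonal, with entries $O(u\mu^2)$.

Applying (4) to the entries of one column gives $[Z_w]_{2t}\lesssim\sqrt{u\mu}+1$. Since $\|Y_w\|_{\rm op}\le\|Z_w\|_{\rm op}^2+\sum_aX_{aw}$, we get $[Y_w]_t\lesssim u\mu+1$. As $u\le M$, a second application of (4) gives

$$\Big[\sum_wY_w\Big]_t\lesssim\mu\sqrt{uM}+1 .$$

For the linear term, let $\Pi$ project onto the row space of $F$, which has dimension at most $u$. Apply (4) to $Z\Pi=\sum_{a,w}Z_{aw}\,e_a(\Pi e_w)^\top$. Here $v=O(u\mu)$, so $[Z\Pi]_t\lesssim\sqrt{u\mu}+1$. For every Euclidean unit vector $\xi$,

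$$\frac{2|\xi^\top ZF^\top\xi|}{\mu M}\le\frac12\,\xi^\top G_U\xi+\frac{2\|Z\Pi\|_{\rm op}^2}{\mu^2M}.$$

Thus (5) holds with $\delta_u\lesssim(\mu\sqrt{uM}+1)/(\mu^2M)$. Substituting $\mu=\nu/(\sigma M)$ gives the stated bound. ∎

### 4.2. Quality of the Candidate Labels

We do not try to recover a given partition. It is enough that each of its blocks has a candidate of similar size and similar average row.

**Lemma 4.** *Suppose (5) holds for $U=\Sigma$ and for all pairs. Let $S_1,\dots,S_R$ be any partition of $\Sigma$, and put $\Delta=\sum_c\sum_{a\in S_c}\|F_a-F_{S_c}\|^2$. Then there are candidates $A_c$ with $|S_c|/2<|A_c|\le|S_c|$ and*

$$\sum_c|S_c|\,\|F_{A_c}-F_{S_c}\|^2\le O(\Delta)+\tilde O\Big(\frac{\sigma\min\{R,\sqrt\sigma\}\sqrt{\sigma M}}{\nu}\Big). \tag{6}$$

*Proof.* For a block $S$ and vectors $z_a$, let $V_S(z)$ be the average squared distance of $z_a$ from $z_S$ over $a\in S$. Choose $a\in S$ with $z_a$ closest to $z_S$. Its squared distance to $z_S$ is at most $V_S(z)$, and its average squared distance to the members of $S$ is at most $2V_S(z)$.

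Given $H$, let $A$ be the candidate around $a$ whose size is the largest power of two not exceeding $|S|$. The average of $D_H(a,\cdot)$ over $A$ is at most its average over $S$. We apply this construction in two ways.

*Pairwise bound.* Take $z_a=F_a$ and $H=\hat G$. By (5),

$$\tfrac12\|F_a-F_b\|^2-2\delta_2\le D_H(a,b)\le\tfrac32\|F_a-F_b\|^2+2\delta_2 .$$

The average of $\|F_a-F_b\|^2$ over $b\in A$ is therefore at most $6V_S(F)+8\delta_2$. By convexity, $\|F_A-F_S\|^2=O(V_S(F)+\delta_2)$. Summing over blocks bounds the left side of (6) by $O(\Delta+\sigma\delta_2)$.

*Spectral bound.* Take $H=H_r$ with $2R\le r<4R$, and let $z_a$ be vectors with Gram matrix $H$. Write $\delta=\delta_\sigma$. Let $J$ be the orthogonal projection that averages over each block, so that $\operatorname{tr}((I-J)G)=\Delta$.

Since $J$ has rank $R$, the eigenvalues of $G$ after the $R$th sum to at most $\Delta$. Its $(r+1)$st eigenvalue, if there is one, is thus at most $\Delta/R$. By (5), that of $\hat G$ is at most $\tau=3\Delta/(2R)+\delta$, and all eigenvalues of $\hat G$ are at least $-\delta$. Hence

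$$\hat G\preceq H+\tau I,\qquad H\preceq\hat G+\delta I\preceq\tfrac32G+2\delta I .$$

Let $\Pi$ project onto the range of $(I-J)H(I-J)$. It has rank at most $r$ and satisfies $\Pi\preceq I-J$. Therefore

$$\sum_c|S_c|V_{S_c}(z)=\operatorname{tr}((I-J)H)=\operatorname{tr}(\Pi H)\le\tfrac32\Delta+2r\delta .$$

For a block $S$ and its candidate $A$, put $\xi=\mathbf 1_A/|A|-\mathbf 1_S/|S|$. Then $\xi^\top\xi\le3/|S|$. Also, $\xi^\top H\xi$ is the squared distance between $z_A$ and $z_S$, which is at most $6V_S(z)$ by the construction. Consequently

$$\|F_A-F_S\|^2=\xi^\top G\xi\le2\xi^\top H\xi+2(\tau+\delta)\,\xi^\top\xi\le12V_S(z)+\frac{6(\tau+\delta)}{|S|}.$$

Summing over blocks bounds the left side of (6) by $O(\Delta+R\delta_\sigma)$.

*Combining the bounds.* Put $x=\min\{R,\sqrt\sigma\}\sqrt{\sigma M}/\nu$. If $x\ge1$, then (6) holds because the rows are bounded. If $x<1$, then (5) gives $R\delta_\sigma\lesssim\sigma x$ when $R\le\sqrt\sigma$, and $\sigma\delta_2\lesssim\sigma x$ otherwise. ∎

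### 4.3. Error of the Recursion

**Lemma 5.** *With probability $1-O(1/n)$, the following holds for every visited context $C$ and every fitted PCT $(T,g)$ of the remaining depth:*

$$p\|F^C-\hat g_C\|^2+\lambda|\hat T_C|=O(W),\qquad W=p\|F^C-g\|^2+\lambda|T|+\frac{L\,N(T)}{n'}.$$

*Here $L$ is a fixed power of $\log(\sigma n)$.*

*Proof.* We first collect the probabilistic estimates. The contexts at a level depend only on earlier label batches. Conditioning on those batches, Lemma 3 applies to each visited context.

The test batch at a level is independent of the contexts there and of the functions returned by their children. Fix a symbol $a$ and two such functions $g',g''$, and put $\zeta=X'_a/\mu-F_a$. Bernstein's inequality for Poisson sums with bounded weights gives, except with probability $O(e^{-t})$,

$$2\langle\zeta,g'-g''\rangle\le O\Big(\|g'-g''\|\sqrt{t\sigma/\nu}+t\sigma/\nu\Big)\le\tfrac14\|g'-g''\|^2+O(t\sigma/\nu).$$

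By the choice of $\tilde g_a$, we have $\|F_a-\tilde g_a\|^2-\|F_a-\hat g_A\|^2\le2\langle\zeta,\tilde g_a-\hat g_A\rangle$ for every candidate $A$. The triangle inequality now yields

$$\|F_a-\tilde g_a\|^2\le3\|F_a-\hat g_A\|^2+O(t\sigma/\nu). \tag{7}$$

At a leaf, (4) shows that the centered count vector has Euclidean norm $\tilde O(\sqrt\nu+1)$. If $\nu\ge1$, the rescaled counts are therefore within squared distance $\tilde O(\sigma/\nu)$ of $F^C$.

There are $\sigma^{O(d)}$ events in all, so they hold together with probability $1-O(1/n)$. None of them depends on $(T,g)$. The rest of the proof is a deterministic induction on the remaining depth $h$.

Let $h=0$. Projection onto $\mathcal K$ does not increase the distance to $g\in\mathcal K$, so

$$\|F^C-\hat g_C\|^2\le O(\|F^C-g\|^2)+\tilde O(\sigma/\nu).$$

For $\nu<1$ the same bound follows from boundedness. Since $p/\nu=1/n'$ and $N(T)=\sigma$, this is the claim.

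Let $h\ge1$. Let the root of $T$ have child labels $S_1,\dots,S_R$ and fitted subtrees $(T_c,g_c)$. Then

$$\sigma\|F^C-g\|^2=\Delta+\sum_c|S_c|\,\|F_{S_c}-g_c\|^2,\qquad N(T)=\min\{R,\sqrt\sigma\}\sqrt{\sigma M}+\sum_cN(T_c).$$

Take the candidates $A_c$ from Lemma 4. Multiplying (6) by $p/\sigma$ and using these two identities gives

$$\frac p\sigma\sum_c|S_c|\,\|F_{A_c}-g_c\|^2=O(W). \tag{8}$$

The extension of $C$ by $A_c$ has weight $p_c=p|A_c|/\sigma$, which is within a factor of two of $p|S_c|/\sigma$. Apply the induction hypothesis there, comparing with $(T_c,g_c)$. Summing over $c$ and using (8),

$$\sum_c\Big(p_c\|F_{A_c}-\hat g_{A_c}\|^2+\lambda|\hat T_{A_c}|\Big)=O(W).$$

For $a\in S_c$, apply the triangle inequality along $F_a$, $g_c$, $F_{A_c}$, $\hat g_{A_c}$. This gives

$$\frac p\sigma\sum_c\sum_{a\in S_c}\|F_a-\hat g_{A_c}\|^2+\lambda\sum_c|\hat T_{A_c}|=O(W). \tag{9}$$

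By (7) and (9), we have $\frac p\sigma\sum_a\|F_a-\tilde g_a\|^2=O(W)$. Assigning each $a\in S_c$ to $A_c$ therefore has cost $O(W)$ in (2), and so does the approximate solution found by the algorithm. One more triangle inequality replaces $\tilde g_a$ by $F_a$ and proves the claim. Each of the at most $d$ levels loses only a constant factor. ∎

*Proof of Theorem 1.* Let $Q$ have trees $T_i$, and let $q_i$ be $\sigma$ times its $i$th conditional probability. By the chain rule, $\mathrm{KL}(P\|Q)$ is the sum over $i$ of the mean of $\pi_i\,\phi(f_i,q_i)$, where $\phi(x,y)=x\ln(x/y)-x+y$. We have $B^{-d}\le\pi_i\le B^d$, and for $x\le B$,

$$\frac{(x-\min\{y,B\})^2}{4B}\le(\sqrt x-\sqrt y)^2\le\phi(x,y)\le\frac{(x-y)^2}{y}. \tag{10}$$

Let $g_i$ be the average of $f_i$ over each leaf of $T_i$. Then $(T_i,g_i)$ is a fitted PCT, and $g_i$ is at least as close to $f_i$ as $\min\{q_i,B\}$ is. Hence (10) gives

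$$\sum_i\|f_i-g_i\|^2=O(\mathrm{KL}(P\|Q)),\qquad \mathrm{KL}(P\|\hat P)=O\Big(\sum_i\|f_i-\hat f_i\|^2\Big).$$

All factors in (3) are bounded above and below, so $\|F-f_i\|^2=O(\sum_{l<i}\|f_l-\hat f_l\|^2)$. Lemma 5 at the root now yields

$$\|f_i-\hat f_i\|^2+\lambda|\hat T_i|=O\Big(\|f_i-g_i\|^2+\lambda|T_i|+\frac{L\,N(T_i)}n+\sum_{l<i}\|f_l-\hat f_l\|^2\Big).$$

Induction over the $d+1$ positions completes the proof. ∎

## 5. Limits of Efficient Learning

### 5.1. The Hardness Hypothesis

Fix $m\ge3$ and $\alpha\in[0,\frac12)$, and let $R=\lfloor q^\alpha\rfloor$. Draw $u\in\{0,\pm1\}^q$ with independent symmetric entries, each nonzero with probability $1/R$. Draw $b_2,\dots,b_m\in\{\pm1\}^q$ uniformly.

A sample consists of uniform indices $i_1,\dots,i_m\in[q]$ and a sign $z$. In the *planted* case, $z$ has mean

$$\beta\,u(i_1)\,b_2(i_2)\cdots b_m(i_m), \tag{11}$$

where $0<\beta\le\frac12$. In the *null* case, $z$ is uniform.

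**Hypothesis H($\alpha$).** *Fix $m\ge3$ and $\varepsilon>0$. Suppose that the number of samples $n$ is polynomial in $q$ and that $n\beta^2\le Rq^{m/2-\varepsilon}$. Then no polynomial-time test distinguishes the two cases with advantage bounded away from zero.*

H(0) is the usual planted noisy XOR conjecture in partite form. For evidence, see Feldman et al. (2018) and, for the dependence on $\beta$, Mao (2026). The case $\alpha>0$ is less standard, although related sparse tensor problems have been studied (Luo & Zhang, 2022). We therefore verify its low-degree version, by the method described by Kunisky et al. (2019).

Project the likelihood ratio onto the span of functions that each depend on at most $D$ samples. Under the null, this projection has squared norm

$$\sum_{k\le D}\binom nk\beta^{2k}\,\mathbb E(\rho_1\cdots\rho_m)^k .$$

Here $\rho_1=\langle u,u'\rangle$ and $\rho_l=\langle b_l,b_l'\rangle$ are normalized overlaps of independent copies.

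Odd moments vanish. For even $k$, expand $\rho_1^k$ and group the terms by which indices coincide. At most $k^k$ patterns contribute, and each has at most $k/2$ distinct indices. Since $q\ge R^2$,

$$\mathbb E\rho_1^k\le k^kq^{-k}(q/R^2)^{k/2}=\big(k/(R\sqrt q)\big)^k .$$

Likewise $\mathbb E\rho_l^k\le(k/\sqrt q)^k$. The $k$th term is thus at most $(k^mq^{-\varepsilon})^k$, and the squared norm is $1+o(1)$ for $D\le q^{\varepsilon/(2m)}$. This is evidence for the hypothesis, not a proof of it.

### 5.2. Optimality of the Exponent

**Theorem 6.** *Fix $d\ge1$, $\gamma\in[0,d]$, $\varepsilon>0$, and $a\ge e(\gamma)$, and let $n=\lceil\sigma^a\rceil$. Assume H($\alpha$) for all $\alpha<\frac12$. Then no polynomial-time algorithm has the following property for all large $\sigma$: for every 2-balanced PMM $P$ with at most $2^{d+1}\sigma^\gamma$ leaves per tree, it outputs with probability at least $2/3$ a distribution $\hat P$ with*

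$$\mathrm{KL}(P\|\hat P)\le\sigma^{e(\gamma)-\varepsilon}/n .$$

*For integer $\gamma$, H(0) suffices. For $\gamma\ge d-1$, neither the hypothesis nor the time bound is needed.*

*Proof.* Suppose such an algorithm exists. We may assume $\varepsilon<\frac12$. Take $\sigma=2q$, and identify each symbol with an index in $[q]$ and a sign.

Write $\gamma=j+\alpha$ with $j$ an integer and $0\le\alpha<1$. If $\gamma<d-1$ and $\alpha\ge\frac12$, replace $\alpha$ by $(1-\varepsilon)/2$ and then $\varepsilon$ by $\varepsilon/2$. This shrinks the class of sources and leaves $e(\gamma)-\varepsilon$ unchanged. Let $\beta$ be the largest power of $\frac12$ with $\beta^2\le\sigma^{e(\gamma)-\varepsilon/2}/n$. The promised error is then $o(\beta^2)$.

In all our sources, the first $d$ symbols and the index of the last symbol are independent and uniform. We call a value of these variables a *cell*. In each cell, the sign $z$ of the last symbol has mean $0$ or $\pm\beta$.

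From $\hat P$, guess in each cell the more probable value of $z$. Call a cell *wrong* if $z$ is biased there and the guess is its less likely value. We have $\sqrt{1+\beta}-\sqrt{1-\beta}\ge\beta$, so a wrong cell contributes at least $\beta^2/4$ times its mass to $\sum_w(\sqrt{P(w)}-\sqrt{\hat P(w)})^2$. That sum is at most $\mathrm{KL}(P\|\hat P)$. Hence

$$\text{with probability at least }2/3,\text{ the wrong cells have total mass }o(1). \tag{12}$$

*The case $\gamma\ge d-1$.* Take a tree with at most $2\sigma^\gamma$ leaves, each of mass $O(\sigma^{-\gamma})$. Give each pair of a leaf and a last index an independent uniform bias $\pm\beta$. Flipping one bias changes the law of the data by KL divergence $O(n\beta^2\sigma^{-\gamma-1})=o(1)$. Every guess is therefore wrong with probability $\frac12-o(1)$. But (12) bounds the expected wrong mass by $\frac13+o(1)$, a contradiction.

*The case $\gamma<d-1$.* Put $m=d-j+1\ge3$ and $R=\lfloor q^\alpha\rfloor$, so that $e(\gamma)=j+m/2+\alpha$. The idea is to hide one XOR instance among many simulated instances of the same kind.

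In the last tree, the indices at levels $1,\dots,j$ form an *address* $\omega$. Denote the indices at the remaining levels by $i_1,\dots,i_{m-1}$, and the last symbol by $(i_m,z)$. Draw a random source as follows, independently for each address.

- Each index $i$ independently receives type $c\in[R]$ with probability $1/(2R-1)$ for each $c$, and otherwise no type. It also receives a uniform sign $u(i)$.
- Each *component* $(\omega,c)$ receives its own uniform vectors $b_2,\dots,b_m$.
- If $i_1$ has type $c$, then $z$ has the mean (11) formed with the vectors of $(\omega,c)$. If $i_1$ has no type, $z$ is uniform.

This source is a 2-balanced PMM. Its last tree has at most $q^j(1+R2^{d-j})\le2^{d+1}\sigma^\gamma$ leaves.

Given a challenge for H($\alpha$), choose a component $(\omega^*,c^*)$ uniformly. Simulate all other addresses. At $\omega^*$, give each index each type $c\ne c^*$ with probability $1/(2R-1)$, and simulate those components. Call the remaining indices at $\omega^*$ *vacant*.

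To generate a word, first draw its address. If the address is $\omega^*$, take the indices from a fresh challenge sample, and keep its $z$ whenever $i_1$ is vacant. Simulate everything else. With probability $1-o(1)$, the $n$ words use at most $2n/q^j$ challenge samples. Run the learner on these words, stopping it at its time bound.

Now take $q/\beta^2$ further challenge samples. If $i_1$ is vacant, score the sample by $z$ times the learner's guess at address $\omega^*$, with uniform signs for the predecessors. Otherwise score it zero. Declare "planted" if the average score exceeds $\beta/(6R)$.

Given the learner's output and the hidden vectors, this average has standard deviation at most $\beta/\sqrt q=o(\beta/R)$. In the null case its mean is zero, so the test accepts with probability $o(1)$.

In the planted case, say that a vacant index has type $c^*$ if the challenge vector $u$ is nonzero there. This happens with probability

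$$\Big(1-\frac{R-1}{2R-1}\Big)\frac1R=\frac1{2R-1}.$$

The assembled source thus has exactly the law described above, whichever component was chosen. Up to the $o(1)$ event of running out of samples, $(\omega^*,c^*)$ is therefore independent of the source and of $\hat P$.

There are $Rq^j$ components. By (12) and Markov's inequality, with probability $2/3-o(1)$ the wrong cells of the chosen component have mass $o(1/(Rq^j))$. Conditional on address $\omega^*$, their mass is $o(1/R)$. With probability $1-o(1)$, the component itself has conditional mass $(1+o(1))/(2R-1)$. The mean score is then at least $\beta/(3R)$, so the test accepts with probability at least $2/3-o(1)$.

Finally, the number of challenge samples times $\beta^2$ is at most

$$2n\beta^2/q^j+q=O(q^{m/2+\alpha-\varepsilon/2})\le Rq^{m/2-\varepsilon/3}$$

for large $q$. This contradicts H($\alpha$). ∎

### 5.3. Arbitrary Data

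Corollary 2 returns trees within a constant factor of the promised size. Some assumption on the data is needed for any guarantee of this kind. Say that a PCT *fits* a data set if words that reach the same leaf have the same last symbol.

**Theorem 7.** *Fix $d\ge2$ and $0<\varepsilon<\frac12$, with the alphabet part of the input. It is NP-hard to distinguish data sets that are fitted by a depth-$d$ PCT with at most $\sigma^\varepsilon$ leaves from those that need at least $\sigma^{d-1-\varepsilon}$ leaves.*

*Proof.* For every fixed $\eta\in(0,\frac12)$, it is NP-hard to distinguish $v$-vertex graphs with chromatic number $\chi\le v^\eta$ from those with $\chi\ge v^{1-\eta}$ (Zuckerman, 2007).

Let $\Sigma$ consist of two copies of the given graph, with all edges added between the copies. Call $x_1,\dots,x_d$, listed by level, *admissible* if consecutive symbols are equal or adjacent. The data contain every admissible sequence. Its response is one of two fixed symbols, according to the parity of the number of equal consecutive pairs.

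In a proper coloring, consecutive symbols of an admissible sequence are equal exactly when their colors are. Splitting by color at every level therefore fits the data with $(2\chi)^d$ leaves.

Conversely, take a fitting tree and a node reached by an admissible prefix of length $\ell\le d-2$. One copy of the graph is entirely adjacent to the last symbol of the prefix; for $\ell=0$ take either copy. For an edge $ab$ in that copy, the continuations $a,b,\dots,b$ and $b,b,\dots,b$ have different responses and differ only at level $\ell+1$. So $a$ and $b$ lie in different children.

The node thus has at least $\chi$ children reached by admissible prefixes, and the tree has at least $\chi^{d-1}$ leaves. Taking $\eta=\varepsilon/(2d)$ proves the theorem. ∎

## 6. Concluding Remarks

For balanced sources of fixed length, one need not restrict the class of trees in advance to make learning feasible. A nearly linear number of labels per node, chosen from the data, competes with all PCTs in the sense of Theorem 1. The price is statistical: the sample size exponent rises from $\gamma+1$ to $e(\gamma)$. Under the stated XOR hypothesis, every polynomial-time method pays this price, and it vanishes exactly when $\gamma\ge d-1$.

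The results are asymptotic in the alphabet size. The constants grow quickly with $d$ and $B$, and we have not tested the algorithm empirically. We do not know whether the same exponent holds for unbalanced sources, or for a homogeneous chain observed as a single sequence.
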